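\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\hP}{\widehat P}
\newcommand{\bP}{\overline P}
\newcommand{\dKS}{d_{\mathrm{KS}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf 1}

\title{On Transferring Convex Inequalities from IID to Independent Heterogeneous Data, with Applications to Confidence Regions, Prediction, and Strong Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

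\begin{abstract}
Hoeffding showed that a count of independent successes is most spread out when the trials are identically distributed. We extend this principle to every convex statement about an empirical distribution, at the price of a small widening. Take $n$ independent observations in $\RR^d$ with arbitrary laws. Suppose that a convex set of probability measures contains the empirical measure of $n$ IID draws from the average law with probability at least $1-\alpha$, where $\alpha\le1/2$. We prove that, with probability at least $1-\alpha$, the actual empirical measure is within Kolmogorov--Smirnov distance $C_d\log^{d+5/2}(n/\alpha)/n$ of that set. For fixed $\alpha$ and large $n$, a widening of order $(\log n)^{(d-1)/2}/n$ can be necessary. For the uniform distance over a countable class of sets with shatter exponent $v>1$, the widening is $n^{-1/2-1/(2v)}$ up to logarithms, and half-spaces show that this power is sharp. The main tool is a Gaussian coupling for sums of bounded, finitely supported independent vectors whose error in each direction is polylogarithmic. It also gives a strong approximation of the multivariate empirical distribution function with error $\mathrm{polylog}(n)/n$, in every fixed dimension and for arbitrary independent observations. The constants are not computed.
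\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}
Let $W_1,\ldots,W_n$ be independent with laws $P_1,\ldots,P_n$. Let $W_1^*,\ldots,W_n^*$ be independent and identically distributed (IID) with the average law $\bP=n^{-1}\sum_iP_i$. Write $\hP$ and $\hP^*$ for the two empirical measures. For a fixed set $A$ and integers $a\le n\bP(A)\le b$, \citet{hoeffding} proved that
\begin{equation}\label{eq:hoeffding}
\PP\big(a\le n\hP(A)\le b\big)~\ge~\PP\big(a\le n\hP^*(A)\le b\big).
\end{equation}
A guarantee of this kind, derived for IID data, therefore holds however different the $P_i$ are.

An order statistic lies below a threshold exactly when a count is large. \citet{paul} use this fact and Hoeffding's comparison to bound the coverage of order-statistic intervals built from conditionally independent, non-identically distributed replicates. They ask for coverage bounds of a similar form, an IID benchmark with a correction, for intervals whose endpoints are general functions of the replicates. Such intervals are not governed by a single count. The same is true of most confidence regions, including those based on the Cram\'er--von Mises, Kuiper and multivariate Kolmogorov--Smirnov statistics.

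Many of these procedures share one feature with \eqref{eq:hoeffding}: they succeed when the empirical measure lies in a \emph{convex} set $\cC$. This suggests the implication
\begin{equation}\label{eq:question}
\PP(\hP^*\notin\cC)\le\alpha\quad\Longrightarrow\quad\PP(\hP\notin\cC)\le\alpha .
\end{equation}
Its Gaussian analogue is true. Heterogeneity reduces the covariance of the empirical measure. Reducing a Gaussian covariance cannot lower the probability of a convex set that is symmetric about the mean \citep{anderson}, or whose probability is at least $1/2$ \citep{fogarty}. In finite samples, however, \eqref{eq:question} fails badly. We give an example in which the first probability is exponentially small and the second equals one.

The finite-sample results that we know either treat a particular statistic or lose a constant factor in the size of the region. \citet{bretagnolle} compares convex moments of the univariate Kolmogorov--Smirnov distance. \citet[Theorem 4]{barber} bound the level of the Simes test by $\alpha+2\alpha^2$. \citet{msp} compare the tails of an arbitrary norm of the two sums, losing a constant factor in both the probability and the threshold.

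We show that \eqref{eq:question} holds for every convex set and every $\alpha\le1/2$ once the set on the right is slightly widened. For distribution functions on $\RR^d$, the widening is $1/n$ up to logarithms, whereas the sampling fluctuations are typically of order $n^{-1/2}$.

The proof needs a Gaussian approximation of the whole empirical distribution function to the same accuracy. For IID data, such approximations are classical on the line \citep{kmt} and for the uniform law on the square \citep{tusnady}. In dimension three and higher, the bounds that we know lose a power of $n$, even for IID uniform data; see \citet{massart}, \citet{rio} and \citet{cattaneo}. We start from the martingale embedding of \citet{emz}, who used it to bound the Euclidean Wasserstein distance in the central limit theorem. Our additional step is to control the coupling error in \emph{operator} norm. This can then be combined with the matrix factorizations used in discrepancy theory \citep{mnt}.

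\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=0.35em]
\item We prove the widened form of \eqref{eq:question} for independent observations, all convex sets and all $\alpha\le1/2$ (Theorem~\ref{thm:main}). Distance is measured over orthants in $\RR^d$, or over any countable class with a polynomial shatter function. Nothing is assumed about the laws $P_i$.
\item We show that, for fixed $\alpha$, the widening is optimal up to logarithmic factors for orthants and for half-spaces. In total variation, no vanishing widening suffices (Theorem~\ref{thm:lower}).
\item We couple a sum of bounded, finitely supported independent vectors with a Gaussian vector so that the error in each direction is polylogarithmic (Theorem~\ref{thm:coupling}). This gives a strong approximation of multivariate empirical distribution functions with error $\mathrm{polylog}(n)/n$ (Corollary~\ref{cor:kmt}).
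\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:master} states the main theorems. Section~\ref{sec:app} applies them to goodness-of-fit statistics, general intervals, conformal prediction and strong approximation. Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

\section{Master theorems}
\label{sec:master}
Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. Events whose probabilities appear in the statements are assumed measurable. For a class $\cI$ of measurable sets and a set $\cC$ of probability measures, define
\[
d_\cI(Q,Q')=\sup_{A\in\cI}|Q(A)-Q'(A)|,\qquad
\cC^{r}=\{Q:\ d_\cI(Q,Q')\le r\text{ for some }Q'\in\cC\}.
\]
We consider two settings.
\begin{enumerate}[leftmargin=3em]
\item[(O)] The sample space is $\RR^d$, and $\cI$ consists of the orthants $\{x:x\le t\}$, $t\in\mathbb Q^d$. By right continuity, $d_\cI$ is the Kolmogorov--Smirnov distance $\dKS$.
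\item[(V)] The sample space is arbitrary and $\cI$ is countable. There are constants $\kappa\ge1$ and $v>1$ such that $\cI$ cuts out at most $\kappa m^v$ subsets from any $m\ge1$ points.
\end{enumerate}
Half-spaces in $\RR^d$ with rational coefficients satisfy (V) with $v=d$ when $d\ge2$. They define the same distance as all closed half-spaces. Set
\begin{equation}\label{eq:r}
r_n(\alpha)=\begin{cases}
C\,n^{-1}\log^{d+5/2}(n/\alpha)&\text{in setting (O)},\\[2pt]
C\,n^{-1/2-1/(2v)}\log^{5/2}(n/\alpha)&\text{in setting (V)},
\end{cases}
\end{equation}
where $C$ is a sufficiently large constant that depends only on $d$, or only on $(\kappa,v)$.

\begin{theorem}\label{thm:main}
In setting (O) or (V), let $W_1,\ldots,W_n$ be independent with arbitrary laws, and let $W_1^*,\ldots,W_n^*$ be IID with their average law. For every convex set $\cC$ of probability measures and every $\alpha\in(0,1/2]$,
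\[
\PP(\hP^*\notin\cC)\le\alpha\quad\Longrightarrow\quad\PP\big(\hP\notin\cC^{r_n(\alpha)}\big)\le\alpha .
\]
\end{theorem}

The level is the same on both sides. The set $\cC$ may depend on $n$ and on the laws, and it need not be symmetric or smooth. The proof is in Appendix~\ref{app:main}.

\begin{remark}[The threshold $1/2$ cannot be raised]
Let $\alpha\in(1/2,1)$ and $0<z<\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. For even $n$, let half of the $W_i$ equal $0$ and half equal $1$. Let $\cC$ consist of the laws on $\{0,1\}$ with $Q(\{1\})\ge1/2+z/(2\sqrt n)$. Then $\PP(\hP^*\notin\cC)\to\Phi(z)<\alpha$, but $\hP$ is always at Kolmogorov--Smirnov distance $z/(2\sqrt n)$ from $\cC$.
\end{remark}

The next theorem shows how much widening is needed.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there is $c_d>0$ with the following property. For every $n\ge2$ and each class $\cI$ below, there are laws $P_1,\ldots,P_n$ on $\RR^d$ and a convex set $\cC$ such that $\PP(\hP^*\notin\cC)\le e^{-n/300}$ and, almost surely,
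\[
\inf_{Q\in\cC}d_\cI(\hP,Q)\ \ge\
\begin{cases}
c_d\,n^{-1}(\log n)^{(d-1)/2}&\text{for orthants},\\
c_d\,n^{-1/2-1/(2d)}&\text{for half-spaces},\\
1/20&\text{for all Borel sets}.
\end{cases}
\]
\end{theorem}

Thus, for orthants and half-spaces, the powers of $n$ in \eqref{eq:r} are optimal. For orthants, the power of the logarithm must also grow linearly in $d$. The proof is in Appendix~\ref{app:lower}.

Theorem~\ref{thm:main} rests on two results about sums of vectors. For $u_1,\ldots,u_M$ in the unit ball of $\RR^N$, define the seminorm
\[
\|x\|_U=\max_{j\le M}|\langle u_j,x\rangle| .
\]

\begin{theorem}\label{thm:coupling}
Let $\xi_1,\ldots,\xi_n$ be independent, centered, finitely supported random vectors in the unit ball of $\RR^N$, and let $S=\sum_i\xi_i$. They can be coupled with a Gaussian vector $G\sim\mathcal N(0,\Cov(S))$ so that, for all $u_1,\ldots,u_M$ in the unit ball and all $L\ge\log(8nNM)$,
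\[
\PP\big(\|S-G\|_U>C_0L^{5/2}\big)\le e^{-L}.
\]
Here $C_0$ is an absolute constant.
\end{theorem}

A single coupling serves all choices of directions. The dimension enters only through its logarithm, and the covariance may be singular. The proof is in Appendix~\ref{app:coupling}. Combining it with Gaussian isoperimetry and Ehrhard's inequality gives a covariance comparison for non-Gaussian sums.

\begin{theorem}\label{thm:sums}
Let each of $S$ and $S^*$ be a sum of $n$ independent, finitely supported random vectors in the unit ball of $\RR^N$. Suppose that $\EE S=\EE S^*$ and $\Cov(S)\preceq\Cov(S^*)$. Fix $u_1,\ldots,u_M$ in the unit ball and $\alpha\in(0,1/2]$. Put $\eta=\alpha/(16n)$ and $L=\log(32nNM/\alpha)$. Then, for every convex $K\subset\RR^N$,
\[
\PP(S^*\notin K)\le\alpha+\eta\quad\Longrightarrow\quad
\PP\Big(\inf_{y\in K}\|S-y\|_U>C_1L^{5/2}\Big)\le\alpha-\eta,
\]
where $C_1$ is an absolute constant.
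\end{theorem}

The slack $\eta$ absorbs the discretization error in Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:sums}.

\section{Applications}
\label{sec:app}
The corollaries in this section are proved in Appendix~\ref{app:cor}.

\subsection{Goodness of fit and confidence regions}
\begin{corollary}\label{cor:gof}
In the setting of Theorem~\ref{thm:main}, let $T$ be a convex function of a probability measure with $|T(Q)-T(Q')|\le\Lambda\,d_\cI(Q,Q')$. If $\alpha\in(0,1/2]$ and $\PP(T(\hP^*)>c)\le\alpha$, then
\[
\PP\big(T(\hP)>c+\Lambda r_n(\alpha)\big)\le\alpha .
\]
\end{corollary}

In setting (O), let $F_Q$ and $\overline F$ be the distribution functions of $Q$ and $\bP$. The one- and two-sided Kolmogorov--Smirnov distances to $\bP$ have $\Lambda=1$. So does the Cram\'er--von Mises distance $\{\int(F_Q-\overline F)^2\,d\bP\}^{1/2}$. The supremum of $|Q-\bP|$ over boxes has $\Lambda=2^d$; for $d=1$ this is Kuiper's statistic. For each of them, adding $\mathrm{polylog}(n)/n$ to an IID critical value gives valid inference for $\bP$ under arbitrary heterogeneity.

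\subsection{Intervals beyond order statistics}
Consider the conditionally independent setting of \citet{paul}. The real replicates $W_1,\ldots,W_n$ are independent given $Z$, and the target is $\psi(Z)$. As a benchmark, let $W_1^*,\ldots,W_n^*$ be IID given $Z$, with the average conditional law.

Let $\mathcal Q$ be the set of finitely supported laws on the range of the replicates. Let $g_\ell$ be quasi-convex and $g_u$ quasi-concave on $\mathcal Q$. Quantiles are examples, and so are the mean minus and plus a positive multiple of the standard deviation. Let $g_\ell^r(Q)$ be the infimum of $g_\ell$, and $g_u^r(Q)$ the supremum of $g_u$, over $\{Q'\in\mathcal Q:\dKS(Q,Q')\le r\}$.

\begin{corollary}\label{cor:interval}
Let $\alpha^*=\PP(\psi(Z)\notin[g_\ell(\hP^*),g_u(\hP^*)])$. Take $\delta\in(0,1/2]$ and $r=r_n(\delta)$ from setting (O) with $d=1$. Then
\[
\PP\big(\psi(Z)\in[g_\ell^r(\hP),\,g_u^r(\hP)]\big)\ \ge\ 1-2\alpha^*-\delta .
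\]
\end{corollary}

No term measuring the differences between the conditional laws appears. The factor $2$ accounts for values of $Z$ at which the conditional miscoverage of the benchmark exceeds $1/2$.

\subsection{Conformal prediction with several scores}
Let $R(x,y)\in\RR^d$ be a fixed vector of nonconformity scores, and let the calibration scores $W_i=R(X_i,Y_i)$ be independent. For a new score drawn from $\bP$, the prediction set $\{y:R(x,y)\le t\}$ has coverage $\overline F(t)$. We allow the threshold vector $t$ to be tuned on the calibration data.

\begin{corollary}\label{cor:conformal}
Let $\alpha\in(0,1/2]$ and $\beta\in(0,1)$, and let $b$ be a strictly increasing function on $[0,1]$. Suppose that, with probability at least $1-\alpha$, $F_{\hP^*}(t)\le b(\overline F(t))$ for all $t$. Then, with $r_n$ from setting (O), every data-dependent $\widehat t$ with $F_{\hP}(\widehat t\,)\ge b(1-\beta)+r_n(\alpha)$ satisfies
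\[
\PP\big(\overline F(\widehat t\,)\ge1-\beta\big)\ge1-\alpha .
\]
\end{corollary}

\subsection{Strong approximation}
\begin{corollary}\label{cor:kmt}
In setting (O) or (V), any independent $W_1,\ldots,W_n$ can be coupled with a centered Gaussian process $(\mathbb G(A))_{A\in\cI}$, having the covariance of $(n\hP(A))_{A\in\cI}$, so that for all $\delta\in(0,1/2]$,
\[
\PP\Big(\sup_{A\in\cI}\big|n(\hP-\bP)(A)-\mathbb G(A)\big|>n\,r_n(\delta)\Big)\le\delta .
\]
\end{corollary}

For orthants and $\delta=1/n$, the error in the counts is $O(\log^{d+5/2}n)$. The bounds $O(\log n)$ of \citet{kmt} and $O(\log^2n)$ of \citet{tusnady} are better in the cases they cover. Corollary~\ref{cor:kmt} holds in every dimension and needs neither identical distributions nor densities.

\section{Discussion}
\label{sec:disc}
For convex statements made with confidence at least $1/2$, the assumption of identical distributions can be removed from an independent sample by widening the region. For orthants and half-spaces, we have determined the required widening up to logarithmic factors.

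Three limitations remain. First, we have not computed the constants, and the widening is small only for large $n$. The results are therefore not informative for the small, fixed Monte Carlo budgets emphasized by \citet{paul}. Second, for orthants we only locate the optimal power of the logarithm between $(d-1)/2$ and $d+5/2$. Third, we assume independence, possibly after conditioning, whereas their question about general intervals also allows arbitrary dependence. An extension of Theorem~\ref{thm:coupling} to dependent summands would be a natural next step.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix\end{center}

Theorem~\ref{thm:main} is deduced from Theorem~\ref{thm:sums}, which is deduced from Theorem~\ref{thm:coupling}. The constants $C$ and $c$ may change from line to line. They depend only on $d$ or on $(\kappa,v)$, and they are absolute in Appendices~\ref{app:coupling} and~\ref{app:sums}.

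\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Orthants cut out at most $(m+1)^d$ subsets from $m$ points, so they also satisfy (V) with $v=d+1$. We use the packing bound of \citet{haussler}, in the form given in \citet[Lemma 5.14]{matousek}. Under (V), for every probability measure $\mu$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:packing}
\text{a subfamily of $\cI$ with all pairwise distances $\mu(A\triangle A')>\epsilon$ has size at most $C\epsilon^{-v}$.}
\end{equation}
The bound is usually stated for uniform measures on finite sets. The general case follows by approximating the masses of the cells of a finite subfamily by rational numbers and repeating points. A maximal such subfamily is an $\epsilon$-net.

The first lemma controls the error of passing to a net. It is a standard symmetrization argument, which we include because the observations are not identically distributed.

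\begin{lemma}\label{lem:osc}
Assume (V). Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\omega=C\{\sqrt{n\epsilon\log(n/\delta)}+\log(n/\delta)\}$, with $C$ large enough. Let $\mathcal R$ be the convex set of probability measures $Q$ such that
\[
n\,|(Q-\bP)(A)-(Q-\bP)(A')|\le\omega\quad\text{whenever }A,A'\in\cI\text{ and }\bP(A\triangle A')\le\epsilon .
\]
The empirical measure of any $n$ independent observations with average law $\bP$ lies in $\mathcal R$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Consider the functions $f=\one_A-\one_{A'}$ with $\bP(A\triangle A')\le\epsilon$. Let $(W_i')$ be an independent copy of the sample. For each fixed $f$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
\[
\Big|\sum_if(W_i')-n\!\int\! f\,d\bP\Big|\le2\sqrt{n\epsilon}\qquad\text{and}\qquad\sum_i|f(W_i')|\le4n\epsilon .
\]
Let $\ell>0$ and $y=\sqrt{128(n\epsilon+\ell)\ell}$. The probability that $|n\int f\,d(\hP-\bP)|>y+2\sqrt{n\epsilon}$ for some $f$ is therefore at most twice the probability that some $f$ satisfies
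\begin{equation}\label{eq:ghost}
\Big|\sum_i\{f(W_i)-f(W_i')\}\Big|>y\qquad\text{and}\qquad\sum_i|f(W_i')|\le4n\epsilon .
\end{equation}
Swap $W_i$ and $W_i'$ with probability $1/2$, independently over $i$. This preserves the joint law. Condition on the unswapped points, on which the functions $f$ have at most $\kappa^2(2n)^{2v}$ different restrictions. Fix one restriction, and let $q$ be the number of pairs on which it is not identically zero.

If $q\ge16(n\epsilon+\ell)$, the second sum in \eqref{eq:ghost} dominates a $\mathrm{Bin}(q,1/2)$ variable. It is then at most $4n\epsilon\le q/4$ with probability at most $e^{-q/8}\le e^{-\ell}$. Otherwise, Hoeffding's inequality bounds the probability of the first event in \eqref{eq:ghost} by $2e^{-y^2/(8q)}\le2e^{-\ell}$. The total probability is at most $4\kappa^2(2n)^{2v}e^{-\ell}$, which is at most $\delta$ for $\ell=C\log(n/\delta)$.
\end{proof}

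The second lemma writes indicators as inner products. The dyadic factorization used for orthants is well known; see \citet{mnt}.

\begin{lemma}\label{lem:factor}
For $A_1,\ldots,A_M\in\cI$, there are vectors $u_j$ in the unit ball of $\RR^M$ and a measurable, finitely valued map $\varphi$ into $\RR^M$ such that $\one_{A_j}(x)=\langle u_j,\varphi(x)\rangle$ and $|\varphi(x)|\le\gamma$ for all $j$ and $x$. Here $\gamma=C\log^d(2M)$ in setting (O), and $\gamma=CM^{1/2-1/(2v)}$ in setting (V).
\end{lemma}

\begin{proof}
It suffices to find a factorization in some finite dimension, because we can then project $\varphi$ onto the span of the $u_j$.

\emph{Setting (O).} Let $t^j$ be the corner of $A_j$, and put $\rho_k(x)=1+\#\{j:t_k^j<x_k\}$. Then $x\in A_j$ if and only if $\rho_k(x)\le\rho_k(t^j)$ for all $k\le d$. Take $q=1+\lceil\log_2(M+1)\rceil$. Each element of $\{1,\ldots,2^{q-1}\}$ lies in $q$ dyadic intervals, and each initial segment is a disjoint union of at most $q$ of them.

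Index the coordinates by products of $d$ dyadic intervals. Let $\varphi(x)$ indicate the $q^d$ products that contain $(\rho_k(x))_{k\le d}$. Let $u_j$ indicate the at most $q^d$ products that partition $\prod_k\{1,\ldots,\rho_k(t^j)\}$. Dividing $u_j$ by $q^{d/2}$ and multiplying $\varphi$ by $q^{d/2}$ gives $\gamma=q^d$.

\emph{Setting (V).} Choose one point from each cell of the partition generated by the $A_j$, and call this finite set $\mathcal Y$. It suffices to define $\varphi$ on $\mathcal Y$. Fix a probability measure $\mu$ on $\mathcal Y$, and let $k_0=\lceil(\log_2M)/v\rceil$. For $0\le k\le k_0$, let $\mathcal N_k$ be a $2^{-k}$-net of $\{A_1,\ldots,A_M\}$ for $\mu$, chosen using \eqref{eq:packing}. Let $\mathcal N_{-1}=\{\emptyset\}$, and let $\mathcal N_{k_0+1}$ be the whole family. For $0\le k\le k_0+1$, the family $\mathcal N_k$ has at most $C2^{kv}$ members, and each $A\in\mathcal N_k$ has a parent $A^-\in\mathcal N_{k-1}$ with $\mu(A\triangle A^-)\le2^{1-k}$.

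Choose weights $w_k\propto2^{k(v-1)/2}$, $0\le k\le k_0+1$, that sum to one. Give $\varphi$ the coordinates $(\one_A-\one_{A^-})/\sqrt{w_k}$, indexed by the pairs $(k,A)$ with $A\in\mathcal N_k$. Give $u_j$ the entry $\sqrt{w_k}$ at the level-$k$ ancestor of $A_j$, for each $k$, and zeros elsewhere. Then $|u_j|=1$, the sum $\langle u_j,\varphi\rangle$ telescopes to $\one_{A_j}$, and
\[
\int|\varphi|^2\,d\mu\le C\sum_k\frac{2^{k(v-1)}}{w_k}=C\Big(\sum_k2^{k(v-1)/2}\Big)^2\le CM^{1-1/v}=:a .
\]

It remains to turn this average bound into a pointwise bound. Consider the vectors $(|\varphi(x)|^2)_{x\in\mathcal Y}$ over all factorizations with $|u_j|\le1$. They form a convex set, because two factorizations can be scaled by $\sqrt p$ and $\sqrt{1-p}$ on both sides and concatenated. Suppose that this set missed $(-\infty,2a)^{\mathcal Y}$. A separating hyperplane would then give a probability measure $\mu$ with $\int|\varphi|^2d\mu\ge2a$ for every factorization, contradicting the display. Hence $\gamma=\sqrt{2a}$ works.
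\end{proof}

We now prove the theorem. Take $\epsilon=1/n$ in setting (O) and $\epsilon=n^{-1/v}$ in setting (V). By \eqref{eq:packing}, $\cI$ has an $\epsilon$-net $A_1,\ldots,A_M$ for $\bP$, with $M\le Cn^{d+1}$ and $M\le Cn$ respectively. Lemma~\ref{lem:factor} gives $u_j$ and $\varphi$ with
\begin{equation}\label{eq:gamma}
\gamma\le C\log^dn\ \text{ in (O)},\qquad\gamma\le Cn^{1/2-1/(2v)}\ \text{ in (V)}.
\end{equation}
Put $S=\gamma^{-1}\sum_i\varphi(W_i)$ and $S^*=\gamma^{-1}\sum_i\varphi(W_i^*)$. These sums have the same mean. If $m_i=\gamma^{-1}\EE\varphi(W_i)$ and $\overline m$ is the average of the $m_i$, then
\[
\Cov(S^*)-\Cov(S)=\sum_i(m_i-\overline m)(m_i-\overline m)^\top\succeq0 .
\]
Apply Lemma~\ref{lem:osc} with $\delta=\eta=\alpha/(16n)$, and define the convex set
\[
K=\Big\{\frac n\gamma\int\varphi\,dQ:\ Q\in\cC\cap\mathcal R\Big\}\subset\RR^M .
\]
Then $\PP(S^*\notin K)\le\alpha+\eta$. Theorem~\ref{thm:sums} applies with $N=M$ and $L\le C\log(n/\alpha)$. With probability at least $1-(\alpha-\eta)-\eta=1-\alpha$, we therefore have $\hP\in\mathcal R$, and there is $Q\in\cC\cap\mathcal R$ with
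\[
n\max_j|\hP(A_j)-Q(A_j)|\le2C_1\gamma L^{5/2}.
\]
Every $A\in\cI$ is within $\epsilon$ of some $A_j$, and both $\hP$ and $Q$ lie in $\mathcal R$. Thus
\[
n\,d_\cI(\hP,Q)\le2C_1\gamma L^{5/2}+2\omega .
\]
By \eqref{eq:gamma} and the choice of $\epsilon$, the right side is at most $nr_n(\alpha)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Take $2n$ distinct points $x_1,y_1,\ldots,x_n,y_n$, to be placed below, and let $P_i$ be uniform on $\{x_i,y_i\}$. Define
\[
T(Q)=\sum_{i=1}^n|Q(\{x_i\})-Q(\{y_i\})| .
\]
Let $\cC$ be the convex set of laws on these $2n$ points with $T(Q)\le0.9$. We always have $T(\hP)=1$.

For the IID sample, $\EE T(\hP^*)$ is the expected absolute value of a sum of $J$ independent random signs, where $J\sim\mathrm{Bin}(n,1/n)$. Given $J$, this expectation is at most $J$, and it equals $1$ when $J=2$. Hence
\[
\EE T(\hP^*)\le1-\PP(J=2)=1-\tfrac12(1-1/n)^{n-1}\le1-\frac1{2e}<0.817 .
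\]
Changing one observation changes $T(\hP^*)$ by at most $2/n$. The bounded differences inequality gives $\PP(\hP^*\notin\cC)\le\exp(-0.083^2n/2)\le e^{-n/300}$.

Fix $Q\in\cC$. The signed measure $z=\hP-Q$ has total mass zero, and its atoms $z_x$ satisfy
\begin{equation}\label{eq:z}
\sum_x|z_x|\ge T(\hP)-T(Q)\ge\frac1{10},\qquad\sum_xz_x^2\ge\frac1{200n}.
\end{equation}
The first inequality proves the claim for Borel sets. For the other two classes we use classical arguments from discrepancy theory. The orthant argument is the method of \citet{roth}, and the half-space estimate goes back to \citet{alexander}. \citet{beck} used discrepancy methods to prove lower bounds for strong approximation.

\emph{Half-spaces.} Place the points in $\{0,\ldots,k-1\}^d$, where $k=\lceil(2n)^{1/d}\rceil$, and put $D=d_\cI(\hP,Q)$. For a unit vector $\theta$, the function $t\mapsto z(\{x:\langle\theta,x\rangle\le t\})$ is bounded by $D$ in absolute value. It vanishes outside an interval of length $k\sqrt d$. Its Fourier transform at $s$ is $\widehat z(s\theta)/(is)$, where $\widehat z(\zeta)=\sum_xz_xe^{-i\langle\zeta,x\rangle}$. By Plancherel's identity,
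\[
\int_\RR|\widehat z(s\theta)|^2s^{-2}\,ds\le2\pi k\sqrt d\,D^2 .
\]
Parseval's identity and polar coordinates give
\[
(2\pi)^d\sum_xz_x^2=\int_{[-\pi,\pi]^d}|\widehat z|^2\le\int_{S^{d-1}}\int_0^{\pi\sqrt d}|\widehat z(s\theta)|^2s^{d-1}\,ds\,d\theta\le CkD^2 .
\]
By \eqref{eq:z}, $D\ge cn^{-1/2-1/(2d)}$.

\emph{Orthants.} Let $n_0=2^{d+3}n$, and choose the integer $m$ with $2n_0\le2^m<4n_0$. Dyadic boxes of volume $2^{-m}$ in $[0,1]^d$ have $\binom{m+d-1}{d-1}\ge c(\log n)^{d-1}$ possible shapes. Draw $n_0$ independent uniform points. Call a point \emph{good} for a shape if it is alone in its box of that shape and lies in the middle half of every side. This has probability at least $2^{-d-1}$.

It follows that, with probability at least $2^{-d-2}$, a given point is good for at least a fraction $2^{-d-2}$ of the shapes. Some configuration therefore contains $2n$ such points. We keep these and delete the others, which preserves goodness.

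Let $Z(t)=z(\{x:x\le t\})$. For a dyadic box $R$, let $h_R$ be the product of the $\pm1$ Haar functions of its sides. These functions are orthogonal, and $\int h_R^2$ is the volume of $R$. The integral $\int\one\{x\le t\}h_R(t)\,dt$ vanishes for $x\notin R$. For $x\in R$, its absolute value is the product of the distances from the coordinates of $x$ to the nearest endpoints of the sides. So if $R$ is the box of a point $x$ for a shape for which $x$ is good, then $|\int Zh_R|\ge4^{-d}2^{-m}|z_x|$. Bessel's inequality and \eqref{eq:z} yield
\[
\dKS(\hP,Q)^2\ge\int_{[0,1]^d}Z^2\ge c\,2^{-m}(\log n)^{d-1}\sum_xz_x^2\ge c\,\frac{(\log n)^{d-1}}{n^2}.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:coupling}}
\label{app:coupling}
The use of an embedding driven by projections, and the coupling \eqref{eq:coupling} below, are due to \citet{emz}. For finitely supported laws, the embedding has an elementary construction.

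\begin{lemma}\label{lem:embed}
Let $\xi$ be centered and finitely supported in the unit ball of $\RR^N$. On some filtered probability space there are a standard Brownian motion $\beta$ in $\RR^N$, progressively measurable orthogonal projections $\Pi_t$, and a stopping time $\tau$ such that $\Pi_t=0$ for $t\ge\tau$,
\[
\int_0^\infty\Pi_t\,d\beta_t\overset{d}{=}\xi,\qquad\text{and}\qquad\PP(\tau>t)\le2\cdot2^{-t/2}.
\]
\end{lemma}

\begin{proof}
The centered laws on the support of $\xi$ form a polytope whose vertices have affinely independent supports. By choosing a vertex at random at time zero, we may assume that $\xi$ is supported on the vertices of a simplex that contains $0$ in its relative interior.

Start at $Y_0=0$. While $Y_t$ is in the relative interior of a face, let $dY_t=\Pi_t\,d\beta_t$, where $\Pi_t$ projects onto the linear space parallel to that face. When $Y_t$ reaches the relative boundary, continue in the smaller face whose relative interior contains it. After at most $N$ stages, $Y$ stops at a vertex, at a time $\tau$. Since $Y$ is a bounded martingale, $Y_\tau$ is centered. Barycentric coordinates are unique, so $Y_\tau$ has the law of $\xi$.

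Before $\tau$ we have $\operatorname{tr}\Pi_t\ge1$. By It\^o's isometry,
\[
\EE[(\tau-s)_+\mid\mathcal F_s]\le\EE\Big[\int_s^\infty\operatorname{tr}\Pi_t\,dt\Bigm|\mathcal F_s\Big]=\EE\big[|Y_\tau|^2-|Y_s|^2\mid\mathcal F_s\big]\le1 .
\]
Markov's inequality gives $\PP(\tau>s+2)\le\PP(\tau>s)/2$, and the tail bound follows.
\end{proof}

The key estimate says that the square root of a sum of independent projections fluctuates little in operator norm, however uneven the spectrum of its mean is.

\begin{lemma}\label{lem:sqrt}
Let $\Pi_1,\ldots,\Pi_n$ be independent random symmetric $N\times N$ matrices with $0\preceq\Pi_i\preceq I$. Put $\Gamma=\sum_i\Pi_i$ and $\Sigma=\EE\Gamma$. For $\ell\ge1$,
\[
\PP\big(\|\Gamma^{1/2}-\Sigma^{1/2}\|>C\sqrt\ell\,\log n\big)\le2nNe^{-\ell}.
\]
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp}. If $Z_i$ are independent centered symmetric $N\times N$ matrices with $\|Z_i\|\le b$ and $\|\sum_i\EE Z_i^2\|\le\sigma^2$, then
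\[
\PP\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le2N\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big).
\]
Fix $s\ge3\ell$, and let $V_i=(\Sigma+sI)^{-1/2}\Pi_i(\Sigma+sI)^{-1/2}$. Then $0\preceq V_i\preceq I/s$ and $\sum_i\EE V_i^2\preceq s^{-1}\sum_i\EE V_i\preceq I/s$. Apply the inequality to $Z_i=V_i-\EE V_i$, with $b=\sigma^2=1/s$ and $y=\sqrt{3\ell/s}\le1$. With probability at least $1-2Ne^{-\ell}$,
\[
\pm(\Gamma-\Sigma)\preceq\sqrt{3\ell/s}\,(\Sigma+sI).
\]
Take a union bound over the at most $n$ values $s=3\ell\cdot4^j$, $0\le j\le\log_2n$. With probability at least $1-2nNe^{-\ell}$,
\begin{equation}\label{eq:relative}
\pm(\Gamma-\Sigma)\preceq\theta_s(\Sigma+sI)\quad\text{for all }s\in[3\ell,n^2],\qquad\theta_s=2\sqrt{3\ell/s}.
\end{equation}

Assume \eqref{eq:relative}, and put $R_s=(\Sigma+sI)^{-1}-(\Gamma+sI)^{-1}$. We bound $R_s$ in three ways.
\begin{itemize}[leftmargin=*]
\item Both inverses lie between $0$ and $I/s$, so $\|R_s\|\le1/s$.
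\item For $48\ell\le s\le n^2$, we have $\theta_s\le1/2$ and $(1-\theta_s)(\Sigma+sI)\preceq\Gamma+sI\preceq(1+\theta_s)(\Sigma+sI)$. Inverting gives $\|R_s\|\le2\theta_s/s$.
\item We have $R_s=(\Sigma+sI)^{-1}(\Gamma-\Sigma)(\Gamma+sI)^{-1}$ and $\|\Gamma-\Sigma\|\le n$, so $\|R_s\|\le n/s^2$.
\end{itemize}
For $a\ge0$, $\pi\sqrt a=\int_0^\infty\sqrt s\,\{s^{-1}-(a+s)^{-1}\}\,ds$. Hence $\pi(\Gamma^{1/2}-\Sigma^{1/2})=\int_0^\infty\sqrt s\,R_s\,ds$. Use the first bound for $s\le48\ell$, the third for $s\ge n^2$, and the second for any remaining $s$. This gives
\[
\pi\|\Gamma^{1/2}-\Sigma^{1/2}\|\le2\sqrt{48\ell}+8\sqrt{3\ell}\,\log n+2\le C\sqrt\ell\,\log n.\qedhere
\]
\end{proof}

We now prove the theorem. Apply Lemma~\ref{lem:embed} independently for each $i$, so that $\xi_i=\int_0^\infty\Pi_{i,t}\,d\beta_{i,t}$, with stopping times $\tau_i$. Put
\[
\Gamma_t=\sum_{i=1}^n\Pi_{i,t},\qquad\Sigma_t=\EE\Gamma_t .
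\]
Let $\beta_0$ be a further independent Brownian motion, and let $\dagger$ denote the pseudoinverse. Define
\[
d\beta_t=(\Gamma_t^\dagger)^{1/2}\sum_{i=1}^n\Pi_{i,t}\,d\beta_{i,t}+(I-\Gamma_t\Gamma_t^\dagger)\,d\beta_{0,t}.
\]
Since $\sum_i\Pi_{i,t}^2=\Gamma_t$, the quadratic variation of $\beta$ is $tI$. By L\'evy's theorem, $\beta$ is a standard Brownian motion. The range of each $\Pi_{i,t}$ lies in the range of $\Gamma_t$, so $\Gamma_t^{1/2}d\beta_t=\sum_i\Pi_{i,t}\,d\beta_{i,t}$. Thus
\begin{equation}\label{eq:coupling}
S=\int_0^\infty\Gamma_t^{1/2}\,d\beta_t,\qquad\text{and we set}\qquad G=\int_0^\infty\Sigma_t^{1/2}\,d\beta_t .
\end{equation}
The second integrand is deterministic, so $G$ is Gaussian with covariance $\int_0^\infty\Sigma_t\,dt=\Cov(S)$.

Let $D_t=\|\Gamma_t^{1/2}-\Sigma_t^{1/2}\|$, and note that $D_t^2\le\max(\|\Gamma_t\|,\|\Sigma_t\|)\le n$. Fix $L\ge\log(8nNM)$. For each $t$, Lemma~\ref{lem:sqrt} with $\ell=10L$ gives $D_t^2\le CL^3$ outside an event $E_t$ of probability at most $2nNe^{-10L}$. Therefore
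\[
\int_0^\infty D_t^2\,dt\le10CL^4+\Xi,\qquad\Xi=n\int_0^{10L}\one_{E_t}\,dt+\int_{10L}^\infty(\|\Gamma_t\|+\|\Sigma_t\|)\,dt .
\]
We have $\|\Sigma_t\|\le\EE\|\Gamma_t\|\le\sum_i\PP(\tau_i>t)\le2n2^{-t/2}$. Using $e^L\ge8nN\ge16$, we get
\[
\EE\Xi\le20Ln^2Ne^{-10L}+12n2^{-5L}\le Le^{-8L}+\tfrac32e^{-2L}\le\tfrac12e^{-L}.
\]
By Markov's inequality, $\int_0^\infty D_t^2\,dt\le V:=10CL^4+1$ with probability at least $1-e^{-L}/2$.

For each $j$, $\langle u_j,S-G\rangle$ is the terminal value of a continuous martingale whose quadratic variation is at most $\int_0^\infty D_t^2\,dt$. The exponential martingale inequality and a union bound give
\[
\PP\Big(\|S-G\|_U>2\sqrt{LV},\ \int_0^\infty D_t^2\,dt\le V\Big)\le2Me^{-2L}\le\tfrac12e^{-L}.
\]
Since $2\sqrt{LV}\le C_0L^{5/2}$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:sums}}
\label{app:sums}
We use two classical facts about the standard Gaussian measure $\mu$ on $\RR^N$ \citep[Theorems 2.1 and 3.1]{latala}. The isoperimetric inequality says that passing from a Borel set to its Euclidean $s$-neighborhood increases $\Phi^{-1}\circ\mu$ by at least $s$. Ehrhard's inequality says that, for nonempty convex Borel sets $A,A'$ and $p\in[0,1]$,
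\[
\Phi^{-1}\big(\mu(pA+(1-p)A')\big)\ge p\,\Phi^{-1}(\mu(A))+(1-p)\,\Phi^{-1}(\mu(A')).
\]

\emph{Step 1: pass to Gaussian vectors.} Apply Theorem~\ref{thm:coupling} to the centered summands of $S$, divided by $2$. Rescale, restore the mean, and add an independent standard Gaussian vector $g$, for which $\PP(\|g\|_U>2\sqrt L)\le2Me^{-2L}\le e^{-L}$. Do the same for $S^*$. We obtain
\[
H\sim\mathcal N(\EE S,\Cov(S)+I),\qquad H^*\sim\mathcal N(\EE S,\Cov(S^*)+I),
\]
such that, with $\rho=CL^{5/2}$,
\begin{equation}\label{eq:close}
\PP(\|S-H\|_U>\rho)\le2e^{-L}\le\eta,\qquad\PP(\|S^*-H^*\|_U>\rho)\le\eta .
\end{equation}
The set $K$ is nonempty because $\alpha+\eta<1$. Let $K_s=\{x:\inf_{y\in K}\|x-y\|_U\le s\}$, which is closed and convex. By \eqref{eq:close}, $\PP(H^*\in K_\rho)\ge1-\alpha-2\eta$.

\emph{Step 2: recover the lost probability.} The set $K_{\rho+1}$ contains the Euclidean $1$-neighborhood of $K_\rho$, and $\|\Cov(H^*)\|\le n+1\le n^2$. Isoperimetry gives
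\[
\Phi^{-1}\big(\PP(H^*\in K_{\rho+1})\big)\ge\Phi^{-1}(1-\alpha-2\eta)+1/n .
\]
The function $\Phi'\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and exceeds $1/4$ at $1/2$. Hence $(\Phi^{-1})'(p)\le2/\min(p,1-p)$, which is at most $4/\alpha$ on $[1-\alpha-2\eta,\,1-\alpha+2\eta]$. So $\Phi^{-1}$ increases by at most $16\eta/\alpha=1/n$ across this interval, and
\begin{equation}\label{eq:gain}
\PP(H^*\in K_{\rho+1})\ge1-\alpha+2\eta>\tfrac12 .
\end{equation}

\emph{Step 3: compare the Gaussian vectors.} We claim that $\PP(H\in K_{\rho+1})\ge\PP(H^*\in K_{\rho+1})$. This is the comparison of \citet{fogarty}, and we include a short proof. We may assume that $K_{\rho+1}\ne\RR^N$. The function $h(y)=\Phi^{-1}(\PP(H+y\in K_{\rho+1}))$ is finite, since $H$ is nondegenerate and the closed set $K_{\rho+1}$ has nonempty interior. It is concave by Ehrhard's inequality. Thus $h(y)\le h(0)+\langle a,y\rangle$ for some vector $a$.

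By the covariance ordering, $H^*$ has the law of $H+H'$, where $H'$ is an independent centered Gaussian vector. Therefore
\[
\PP(H^*\in K_{\rho+1})\le\EE\,\Phi\big(h(0)+\langle a,H'\rangle\big)=\Phi\left(\frac{h(0)}{\sqrt{1+\operatorname{Var}\langle a,H'\rangle}}\right).
\]
By \eqref{eq:gain}, $h(0)>0$. The right side is then at most $\Phi(h(0))=\PP(H\in K_{\rho+1})$, which proves the claim.

Combining the claim with \eqref{eq:gain} and \eqref{eq:close} gives $\PP(S\in K_{2\rho+1})\ge1-\alpha+\eta$.\qed

\section{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:gof}]
Apply Theorem~\ref{thm:main} to $\cC=\{Q:T(Q)\le c\}$. On $\cC^r$ we have $T\le c+\Lambda r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
Condition on $Z$. The set $\cC_Z=\{Q\in\mathcal Q:g_\ell(Q)\le\psi(Z)\le g_u(Q)\}$ is convex, and $\hP\in\cC_Z^r$ implies that the widened interval covers $\psi(Z)$. Put $a(Z)=\PP(\hP^*\notin\cC_Z\mid Z)$. If $a(Z)\le1/2$, apply Theorem~\ref{thm:main} at level $\max\{a(Z),\delta\}$; the resulting radius is at most $r_n(\delta)$. If $a(Z)>1/2$, bound the conditional miscoverage by $1<2a(Z)$. In both cases it is at most $2a(Z)+\delta$. Taking expectations proves the corollary.
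\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conformal}]
Apply Theorem~\ref{thm:main} to $\cC=\{Q:F_Q\le b\circ\overline F\}$. With probability at least $1-\alpha$, we have $F_{\hP}\le b\circ\overline F+r_n(\alpha)$ everywhere. Evaluating at $\widehat t$ gives $b(\overline F(\widehat t\,))\ge b(1-\beta)$, and $b$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kmt}]
Take $\epsilon$, the net and the factorization from Appendix~\ref{app:main}. None of them depends on $\delta$. Apply Theorem~\ref{thm:coupling} to $\xi_i=\{\varphi(W_i)-\EE\varphi(W_i)\}/(2\gamma)$. On the resulting probability space, generate each $W_i$ independently from its conditional law given the finitely valued $\xi_i$. Set $\mathbb G(A_j)=2\gamma\langle u_j,G\rangle$. These variables have the required covariance. Extend $\mathbb G$ to the countable class $\cI$ using its conditional Gaussian law.

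By Theorem~\ref{thm:coupling}, the approximation error on the net is at most $C\gamma\log^{5/2}(n/\delta)$, except with probability $\delta/3$. Lemma~\ref{lem:osc} bounds the increments of $n(\hP-\bP)$ over pairs with $\bP(A\triangle A')\le\epsilon$, again except with probability $\delta/3$.

For the Gaussian increments, $\operatorname{Var}\{\mathbb G(A)-\mathbb G(A')\}\le n\bP(A\triangle A')$. By \eqref{eq:packing} and Dudley's entropy bound, their expected supremum over the same pairs is at most $C\sqrt{n\epsilon\log(2/\epsilon)}$. Since $\epsilon\ge1/n$, Gaussian concentration bounds this supremum by $C\sqrt{n\epsilon\log(n/\delta)}$, except with probability $\delta/3$. By \eqref{eq:gamma}, the three bounds sum to at most $nr_n(\delta)$.
\end{proof}

\end{document}
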